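\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\ISE}{\textnormal{\textsc{ISE}}}
\newcommand{\Survey}{\textnormal{\textsc{Survey}}}
\newcommand{\Instr}{\textnormal{\textsc{Instrument}}}
\newcommand{\zdet}{\zeta^{\mathrm{det}}}
\newcommand{\Pu}{P_{\mathrm u}}

\title{When the Surrogate Can Be the Reward:\\The Primary-Outcome Cost of Prentice's Definition\\in Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

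\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits with independent contexts in which every action produces a free $m$-dimensional surrogate, while the primary outcome can be acquired on only $B$ of $T$ rounds. With $K$ actions, $N$ policies, and an arbitrary surrogate, worst-case regret is about $T\sqrt{K\log N/B}$. We determine what a valid surrogate saves. Validity is taken in the weak sense of Prentice's definition: two randomized policies with the same mean surrogate have the same primary value. No conditional independence, reward model, or surrogate model is assumed. Instrumented Surrogate Elimination (\ISE) incurs regret
$O(T\sqrt{m\log K/B})+\widetilde O[L\sqrt{KT(\log N+m^3)}]$,
where $L$ bounds the ratio of primary to surrogate effects and $B\ge m\log(2m)$. The budget term is free of the policy class and logarithmic in the number of actions. For $\log K\le m$ it is optimal up to a universal constant, even under Prentice's much stronger conditional-independence criterion with a known surrogate law. When the surrogate is invalid, the same learner keeps the assumption-free rate. The main tool is a new design theorem: policy values that are linear in $d$ features can be estimated uniformly from about $d\log K/\epsilon^2$ outcomes, whatever the conditional rewards are. For $H$-stage treatment regimes, the primary-outcome cost falls from exponential to linear in $H$.
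\end{abstract}

\section{Introduction}

A surrogate is collected in the hope that it can replace most measurements of a costly primary outcome. \citet{lee2026} formulate a contextual bandit in which this hope can be examined. The learner sees a context $X_t$, takes an action $A_t$, and receives a surrogate $S_t$. The primary outcome $Y_t$ defines regret, but only $B$ of the $T$ primary outcomes may be acquired. Their method uses the surrogate to decide where to measure. Its worst-case regret, $\widetilde O(T\sqrt{K\log N/B})$, is the same with or without a surrogate, and they show that this rate is unavoidable when the surrogate is useless. We ask how many primary outcomes are needed when the surrogate is valid.

The answer could depend on what validity means. \citet{prentice1989} gave a \emph{definition} and an operational \emph{criterion}. The definition asks that a comparison with no effect on the surrogate also have no effect on the primary outcome. The criterion asks that the primary outcome be independent of treatment given the surrogate. In our setting they read
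\[
 \underbrace{\E_\mu S=\E_{\mu'}S\ \Longrightarrow\ \E_\mu Y=\E_{\mu'}Y}_{\text{definition, for randomized policies }\mu,\mu'}
 \qquad\text{and}\qquad
 \underbrace{Y\perp(X,A)\mid S}_{\text{criterion}} .
\]
The criterion justifies regressing $Y$ on $S$ and using the fit as the reward, but it generally fails when $S$ and $Y$ have an unmeasured common cause. The definition allows such confounding. It constrains only population averages, however, so it does not tell us how to learn from an individual outcome. We show that the two conditions nevertheless have the same primary-outcome cost. We make three contributions.

\begin{itemize}[leftmargin=1.4em]
\item We prove a design theorem for policy evaluation. If policy values are linear in $d$ known policy features, then about $d\log K/\epsilon^2$ primary outcomes estimate all of them to accuracy $\epsilon$. Treating policies as the arms of a linear bandit gives $d\min(d,\log N)/\epsilon^2$, and importance weighting over a net gives $\widetilde O(Kd/\epsilon^2)$. Our design follows the best policy for a random direction and uses the conditional mean of that direction, given the context and action, as an instrument.
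\item We give Instrumented Surrogate Elimination (\ISE), which learns the policy features from the free surrogates and respects the budget on every path. Under Prentice's definition its budget term is $O(T\sqrt{m\log K/B})$. Its guarantee degrades continuously as the definition is violated, and it always retains the rate of \citet{lee2026}. It is not told whether the surrogate is valid.
\item We prove matching lower bounds. The budget term is optimal up to a constant, even under the criterion and even for learners that see $S_t$ before deciding whether to acquire. If validity is required only for deterministic policies, the cost rises from $m\log K$ to $\widetilde\Theta(Km)$, and \ISE\ attains that rate as well.
\end{itemize}

The closest statistical work uses a given collection of past experiments as instruments for confounded surrogates \citep{bibaut2023,bibaut2024}. \citet{zhao2024} design instrumental-variable experiments without contexts. Costs logarithmic in $K$ are known for linear contextual bandits \citep{ruan2021}, where the reward is linear in observed features at every context and action. Neither that model nor those features are available here. Appendix~\ref{app:related} gives a fuller comparison and credits the ideas used in the proofs.

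\section{Policy-Level Surrogate Validity}
\label{sec:problem}

Contexts $X_1,\ldots,X_T$ are independent draws from an unknown law. On round $t$ the learner observes $X_t$ and selects one of $K\ge2$ actions $A_t$. Given $U_t=(X_t,A_t)$, the pair $(S_t,Y_t)$ is drawn from a fixed unknown kernel. Here $Y_t\in[0,1]$, and $S_t\in\R^m$ satisfies $\|S_t\|\le1$ for a known norm. The learner observes $S_t$, chooses $Q_t\in\{0,1\}$, and observes $Y_t$ only if $Q_t=1$. The budget requires $\sum_tQ_t\le B$ on every path, with $1\le B\le T$.

A categorical surrogate with $m$ levels is encoded by indicator vectors with the $\ell_1$ norm, so that its mean is its distribution. The vector $S_t$ may also consist of features of the context, the action, and a raw surrogate.

Let $\Pi$ be a class of at most $N$ deterministic policies, and put $\chi_\pi(U)=\one\{\pi(X)=A\}$. Let $P_\pi$ and $\Pu$ be the laws of $(U,S,Y)$ under $\pi$ and under a uniformly random action. Then
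\begin{equation}
\label{eq:density}
 dP_\pi/d\Pu=K\chi_\pi(U).
\end{equation}
Write $V(\pi)=\E_\pi Y$ and $\phi(\pi)=\E_\pi S$, and extend both linearly to distributions $\mu$ on $\Pi$. With $V^\star=\max_{\pi\in\Pi}V(\pi)$ and $\calF_{t-1}$ the history before round $t$, the regret is
\[
 R_T=\sum_{t=1}^T\{V^\star-\E(Y_t\mid\calF_{t-1})\}.
\]
By Azuma's inequality, $R_T$ differs from the realized best-in-class regret of \citet{lee2026} by $O\{\sqrt{T\log(2N/\delta)}\}$ with probability $1-\delta$. Each of our upper bounds absorbs this difference.

For $L\ge1$, we measure departures from Prentice's definition by the \emph{validity gap}
\begin{equation}
\label{eq:gap}
 \zeta_L=\max_{\mu,\mu'}\big\{V(\mu)-V(\mu')-L\|\phi(\mu)-\phi(\mu')\|\big\}.
\end{equation}
Let $\zdet_L$ be the same maximum restricted to deterministic policies, so that $0\le\zdet_L\le\zeta_L$.

\begin{lemma}[Validity and linear policy values]
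\label{lem:duality}
There are $\beta_0\in\R$ and $\beta\in\R^m$, with dual norm $\|\beta\|_*\le L$, such that $|V(\pi)-\beta_0-\beta^\top\phi(\pi)|\le\zeta_L/2$ for all $\pi\in\Pi$. Moreover, $\zeta_L=0$ for some finite $L$ if and only if $\phi(\mu)=\phi(\mu')$ implies $V(\mu)=V(\mu')$.
\end{lemma}

For a categorical surrogate, the criterion gives $V(\pi)=\sum_s\E(Y\mid S=s)P_\pi(S=s)$ and hence $\zeta_1=0$. The gap also vanishes for $L\ge\|\beta\|_*$ whenever $\E(Y-\beta^\top S\mid X,A)$ does not depend on $A$.

The second case permits misleading associations. Let $A\in\{0,1\}$, let $F\sim\Bern(1/2)$ be hidden, and draw $S\sim\Bern(0.1+0.7F+0.1A)$ and $Y\sim\Bern(0.2+0.7F-0.1A)$ independently given $(A,F)$. Then $\zeta_1=0$, yet regressing $Y$ on $S$ selects the worse action. The condition $\zeta_L=0$ is weaker than both examples, because it need not hold within any context.

Throughout, $\ell=\min\{m,\log K\}$ and $|\cdot|$ denotes the Euclidean norm. The letter $C$ denotes universal constants. The notation $\widetilde O$ hides factors polylogarithmic in $T,K,m,L,1/\delta$, but none in $N$.

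\section{Instrumented Surrogate Elimination}

\ISE\ keeps a shrinking set $\Pi_j$ of active policies. Phase $j$ estimates their values to accuracy of order $\epsilon_j=2^{-j}$ and removes those that are clearly inferior. We first describe a phase and then explain the design that makes its cost logarithmic in $K$.

\subsection{One phase of \ISE}

\paragraph{Surveys.}
For $O\in\{S,Y\}$ and $\Gamma\subseteq\Pi$, the routine $\Survey(O,\Gamma,\eta)$ estimates $\E_\pi O$ to accuracy $\eta$ for every $\pi\in\Gamma$ by importance weighting. It lasts $\widetilde O\{K(\log|\Gamma|+\dim O)/\eta^2\}$ rounds. A survey of $Y$ acquires every primary outcome, and a survey of $S$ acquires none. Appendix~\ref{app:survey} specifies the routine.

\paragraph{Three ways to estimate values.}
Mode 1 surveys $Y$ on all active policies. Mode 2 first surveys $S$, groups policies with nearly equal mean surrogates, and surveys $Y$ on one representative per group. Mode 3 evaluates the representatives with the routine \Instr\ of Section~\ref{sec:design}. At accuracy $\epsilon$, mode $i$ needs about $\Lambda_i/\epsilon^2$ primary outcomes, where
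\[
 \Lambda_1=K\log(2NT/\delta),\qquad
 \Lambda_2=Km\log(4LT/\delta),\qquad
 \Lambda_3=m\{\ell+\log(2/\delta)\}.
\]

\paragraph{Choice of mode.}
Let $C_0$ be a sufficiently large universal constant. Let $J_i$ be the largest integer $J\ge1$ with $C_0\Lambda_i4^J\le B$, or zero if there is none. Set $J_3=0$ if $B<m\log(2m)$. Phase $j$ uses the first mode with $j\le J_i$, which is the affordable mode that relies least on the surrogate. Removed policies never return, so a misleading surrogate cannot undo the earlier phases.

\begin{algorithm}[H]
\caption{Instrumented Surrogate Elimination (\ISE)}
\label{alg:ise}
\small
\begin{algorithmic}[1]
\REQUIRE $T$, $B$, $\Pi$, $L\ge1$, and $\delta\in(0,1)$. Every survey uses failure probability $\delta/(2T)$. Stop after round $T$.
\STATE \textbf{Initialize:} set $\Pi_1=\Pi$.
\FOR{$j=1,\ldots,\max\{J_1,J_2,J_3\}$}
\STATE Set $\epsilon_j=2^{-j}$, and let $i$ be the smallest index with $j\le J_i$.
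\IF{$i=1$}
\STATE Set $\widehat V=\Survey(Y,\Pi_j,\epsilon_j)$.
\ELSE
\STATE \textbf{Group:} set $\widetilde\phi=\Survey(S,\Pi_j,\epsilon_j/L)$. Choose a maximal $\Gamma_j\subseteq\Pi_j$ whose $\widetilde\phi$-values are pairwise more than $\epsilon_j/L$ apart.
\STATE If $i=2$, set $\widehat V=\Survey(Y,\Gamma_j,\epsilon_j)$.
\STATE If $i=3$, set $\widehat\phi=\Survey[S,\Gamma_j,\epsilon_j/\{3L(m+1)\}]$ and $\widehat V=\Instr\{\Gamma_j,(1,\widehat\phi),\epsilon_j,2^{j-J_3}\delta/4\}$.
\STATE Give each $\pi\in\Pi_j$ the estimate of a representative in $\Gamma_j$ within $\widetilde\phi$-distance $\epsilon_j/L$.
\ENDIF
\STATE \textbf{Eliminate:} set $\Pi_{j+1}=\{\pi\in\Pi_j:\widehat V(\pi)\ge\max_{\pi'\in\Pi_j}\widehat V(\pi')-10\epsilon_j\}$.
\ENDFOR
\STATE Follow any remaining policy, with no further acquisitions.
\end{algorithmic}
\end{algorithm}

\subsection{Acquisition structure: instruments and decision relevance}
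\label{sec:design}

Fix a finite policy set $\Gamma$ with known features $\varphi(\pi)\in\R^d$, and suppose for the moment that $V(\pi)=\theta^\top\varphi(\pi)$. An acquired outcome is evidence about every policy that would have taken the same action. We want to share it among those policies, while using only moment equations that hold at the policy level.

\paragraph{Instruments.}
A \emph{design} $D$ is a law for a pair $(\pi,c)\in\Gamma\times\R^d$. On each round the learner draws a pair from $D$ and follows $\pi$. Define
\[
 \Sigma_D=\E_D\{c\,\varphi(\pi)^\top\},
 \qquad
 w_D(u)=\frac{\E_D\{c\,\chi_\pi(u)\}}{\E_D\{\chi_\pi(u)\}},
\]
with $0/0=0$. Neither quantity involves the environment. By \eqref{eq:density}, the joint law of $(\pi,c,U,S,Y)$ has density $K\chi_\pi(U)$ with respect to $D\otimes\Pu$. Hence $w_D(U)=\E(c\mid U,S,Y)$, and
\begin{equation}
\label{eq:moment}
 \E\{w_D(U)Y\}=\E(cY)=\E_D\{c\,V(\pi)\}.
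\end{equation}
For linear values the right side is $\Sigma_D\theta$. Thus $w_D(U)$ is a valid instrument, and its variance can be much smaller than that of $c$.

\paragraph{Random directions.}
To obtain a strong instrument, we draw a random direction $g$ scaled to the current uncertainty about $\theta$, and follow the policy that is best in that direction. The covariance between $g$ and the chosen features has trace equal to a Gaussian width, which is the uniform estimation error we want to reduce. Meanwhile $U$ carries at most $\log K$ nats of information about $g$. Conditioning on $U$ therefore lowers the mean squared length of $g$ from $d$ to at most $2\log K$, and by \eqref{eq:moment} it loses no signal. Mixing such designs until the width is small gives the next theorem. The final acquisition probability increases with the standardized length of $w_D(U)$, which serves as the decision-relevance score.

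\begin{theorem}[Uniform policy evaluation by instruments]
\label{thm:design}
Let $\epsilon,\delta\in(0,1/2]$ and $\ell_d=\min\{d,\log(eK)\}$. There is a procedure $\Instr(\Gamma,\varphi,\epsilon,\delta)$ that follows only policies in $\Gamma$ and, on every path, acquires at most
\[
 C\left[\frac{d\{\ell_d+\log(1/\delta)\}}{\epsilon^2}+\frac{d\sqrt{\ell_d\log d}}{\epsilon}\right]
\]
primary outcomes. It lasts at most $(d^3+d^{5/2}/\epsilon^2)\operatorname{polylog}(d,K,1/\delta)$ rounds. With probability at least $1-\delta$, its output satisfies
\[
 \max_{\pi\in\Gamma}|\widehat V(\pi)-V(\pi)|\le\epsilon+3d\kappa,
 \qquad
 \kappa:=\min_\theta\max_{\pi\in\Gamma}|V(\pi)-\theta^\top\varphi(\pi)|.
\]
\end{theorem}

None of these bounds depends on $|\Gamma|$, the context space, or the conditioning of the features. Appendix~\ref{app:design} gives the procedure and the proof.

\section{Regret and the Cost of Surrogate Validity}

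We first bound the regret of \ISE\ in every environment. We then show that each of its three modes has the right cost for the validity condition that it uses.

\subsection{\ISE\ Regret under the Hard Budget}

\begin{theorem}[Regret with unknown surrogate validity]
\label{thm:main}
In the setting of Section~\ref{sec:problem}, \ISE\ acquires at most $B$ primary outcomes on every path. With probability at least $1-\delta$, the following bounds hold together, the last one provided $B\ge m\log(2m)$:
\begin{align}
 R_T&\le CT\sqrt{K\log(2NT/\delta)/B},\label{eq:b1}\\
 R_T&\le\widetilde O\Big[T\sqrt{Km/B}+L\sqrt{KT(\log N+m)}+\zdet_LT\Big],\label{eq:b2}\\
 R_T&\le CT\sqrt{\frac{m\{\ell+\log(2/\delta)\}}{B}}
 +\widetilde O\Big[L\sqrt{KT(\log N+m^3)}+m\zeta_LT\Big].\label{eq:b3}
\end{align}
\end{theorem}

Equation~\eqref{eq:b1} is the rate of \citet{lee2026} and requires no validity. Equation~\eqref{eq:b3} is the main result. When $\zeta_L=0$, the policy class appears only in a term that does not depend on $B$. The same is true of $L$. In particular, the choice $L=\log(eT)$ works in every fixed environment that satisfies Prentice's definition: for fixed $B$ and $\delta$, the average regret is $O(\sqrt{m\ell/B})+o(1)$ as $T\to\infty$.

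\subsection{Primary-Outcome Lower Bounds}

The lower bounds allow the acquisition decision to use $S_t$, and they impose the budget only in expectation.

\begin{theorem}[Lower bounds under each validity condition]
\label{thm:lower}
There is a universal constant $c_{\rm lb}>0$ with the following property. Let $K,m\ge2$, $N\ge\max\{K,2^m\}$, and $1\le B\le T$, and use the $\ell_1$ norm. In each case below there are a class of at most $N$ policies and a family of environments $\nu$ such that every learner with $\sup_\nu\E_\nu\sum_tQ_t\le B$ satisfies
\[
 \sup_\nu\Pr\nolimits_\nu\big(R_T\ge c_{\rm lb}T\min\{1,\epsilon_\star\}\big)\ge1/16 .
\]
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The family has $\zeta_1=0$, and $\epsilon_\star=\sqrt{m\ell/B}$. The surrogate can be taken categorical. Alternatively, it can be taken to be a known function of $(X,A)$ that satisfies Prentice's criterion with $\E(Y\mid S)$ affine in $S$.
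\item The family has $\zdet_1=0$, and $\epsilon_\star=\sqrt{Km/(B\log K)}$, provided $m\ge20\log K$.
\item The family has $\zeta_1=0$, and $\epsilon_\star=\sqrt{K\log N/(T\log K)}$.
\item For a given $\zeta>0$, the family has $\zeta_1\le\zeta$, and $\epsilon_\star=\min\{\zeta,\sqrt{K\log N/(B\log K)}\}$.
\end{enumerate}
\end{theorem}

Fix $L$ and $\delta<1/16$. For a valid surrogate with $\log N\ge m^3$, Equation~\eqref{eq:b3} and cases (a) and (c) identify the minimax regret, capped at $T$, as
\[
 \Theta\big(T\sqrt{m\ell/B}\big)+\widetilde\Theta\big(\sqrt{KT\log N}\big)
\]
at every budget $B\ge m\log(2m)$. For a bounded number of actions, as in a two-arm trial, Equations~\eqref{eq:b1}--\eqref{eq:b2} and cases (a), (c), and (d) also settle every degree of invalidity. Over environments with $\zeta_L\le\zeta$ and any $N\ge\max\{K,2^m\}$, the minimax regret is then
\[
 \widetilde\Theta\Big[\min\Big\{T,\ T\sqrt{\log N/B},\ \sqrt{T\log N}+T\sqrt{m/B}+\zeta T\Big\}\Big].
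\]
Table~\ref{tab:cost} expresses the budget terms as numbers of primary outcomes.

\begin{table}[H]
\centering
\begin{tabular}{ll}
\toprule
Condition on the surrogate & Primary outcomes\\
\midrule
None & $\widetilde\Theta(K\log N/\epsilon^2)$\\
Valid for deterministic policies ($\zdet_L=0$) & $\widetilde\Theta(Km/\epsilon^2)$\\
Prentice's definition for randomized policies ($\zeta_L=0$) & $\Theta(m\log K/\epsilon^2)$\\
Prentice's criterion, affine regression, known surrogate law & $\Theta(m\log K/\epsilon^2)$\\
\bottomrule
\end{tabular}
\caption{\textbf{Budget needed for average regret $\epsilon$.} The confidence level is fixed, $\epsilon$ is small, $T$ is large, and $20\log K\le m\le\log_2N$. \ISE\ attains all four rows.}
\label{tab:cost}
\end{table}

\section{Discussion}

A surrogate can save primary outcomes in two ways. It can show where residual uncertainty lies, as in \citet{lee2026}, or it can reduce the number of quantities that primary outcomes must determine. The second saving requires no association between $S$ and $Y$ given the context and action. It requires only that policies which look alike on the surrogate have similar values. \ISE\ sets every acquisition probability before seeing the current surrogate, while Theorem~\ref{thm:lower} permits the later decision. In the worst case over valid surrogates, acquisition timing therefore changes the cost by at most a constant, although it can matter greatly in particular environments.

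Several limitations remain. We do not know whether the term $m^3$ or the factor $m$ multiplying $\zeta_L$ in \eqref{eq:b3} can be reduced. The results are statistical: \ISE\ enumerates policies and evaluates integrals over a sphere exactly, and we report no experiments. Finally, we assume independent contexts, whereas \citet{lee2026} allow an arbitrary sequence. Appendix~\ref{app:lower} shows that some restriction on order is needed, because validity on average over an arbitrary sequence can be useless. Arbitrary sequences with validity in every context are a natural next case.

\section*{Generative AI disclosure}
This manuscript, including its proofs, was written by an AI system.

\clearpage
\appendix

\section{Theory of Instrumented Designs}
\label{app:design}

This appendix proves Theorem~\ref{thm:design}. We construct one strong instrument, mix such instruments into a design of small width, and then estimate the policy values. We use three published results.

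\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item \citep{kw1960}. If the vectors $\varphi(\pi)$ span $\R^d$, some distribution on $\Gamma$ has second-moment matrix $\Sigma_0$ with $\max_\pi\varphi(\pi)^\top\Sigma_0^{-1}\varphi(\pi)\le d$.
\item \citep[Theorem~5.1.1]{tropp2015}. Let $M$ be a sum of independent positive semidefinite $d\times d$ matrices, each of operator norm at most $R$. Then $\E\|M\|_{\rm op}\le(e-1)\|\E M\|_{\rm op}+R\log d$. If $\E M=nI$, then $nI/2\preceq M\preceq2nI$ with probability at least $1-2de^{-n/(8R)}$.
\item \citep{bousquet2002}. Let $Z=\max_f|\sum_{t\le n}f(\xi_t)|$, where the $\xi_t$ are i.i.d.\ and $f$ ranges over finitely many centered functions with $|f|\le R$ and $n\E f^2\le v$. Then $Z\le2\E Z+\sqrt{2vu}+4Ru/3$ with probability at least $1-e^{-u}$.
\end{enumerate}

The bounds in Theorem~\ref{thm:design} increase with $d$, so we may restrict to the span of the features. (If all features are zero, return $\widehat V=0$.) After a linear change of coordinates, (T1) holds with $\Sigma_0=I$, and hence $|\varphi(\pi)|\le\sqrt d$.

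Call a design $D$ \emph{admissible} if $\Sigma_D$ is symmetric and
\begin{equation}
\label{eq:admissible}
 \E\{w_D(U)w_D(U)^\top\}\preceq\Sigma_D\preceq d^2I,
 \qquad
 \E(cc^\top)\preceq d\,\Sigma_D,
 \qquad
 |c|\le d^2,
\end{equation}
where $U$ is generated by running $D$. A mixture $D$ of admissible designs $D_i$ is admissible. Indeed, $\Sigma_D$ and $\E(cc^\top)$ are linear in $D$. If $\iota$ is the random component, then $w_D(U)=\E\{w_{D_\iota}(U)\mid U\}$, so Jensen's inequality gives the first condition. Let $D_0$ draw $\pi$ from the distribution in (T1) and set $c=\varphi(\pi)$. Then $\Sigma_{D_0}=I$, and $D_0$ is admissible, again by Jensen's inequality.

Let $g$ be uniform on the sphere of radius $\sqrt d$ in $\R^d$. For a positive definite matrix $M$, define the width
\[
 W(M)=\E\max_{\pi\in\Gamma}g^\top M^{1/2}\varphi(\pi)\ge0 .
\]
A standard Gaussian vector can be written as $\gamma=rg$, with $r\ge0$ independent of $g$ and $\E r^2=1$. The Gaussian version of the width is therefore $(\E r)W(M)\le W(M)$. Adding an independent centered Gaussian vector cannot lower the mean of a convex function, so $W$ is increasing in the semidefinite order. Also $\E(gg^\top)=I$. Since $\E r^{2k}\ge1$ for every $k$, comparing power series gives
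\begin{equation}
\label{eq:subgaussian}
 \E\exp(v^\top g)\le\exp(|v|^2/2)\qquad\text{for all }v\in\R^d .
\end{equation}

\subsection{One Strong Instrument}

\begin{lemma}[Instrument from a random direction]
\label{lem:instrument}
Fix a positive definite $M$. Using $n_0$ rounds and no primary outcomes, one can construct a design $D'$ that, with probability at least $1-2d\exp\{-n_0/(16d^2)\}$, is admissible and satisfies
\[
 \tr(M\Sigma_{D'})\ge\frac{W(M)^2}{8\log(eK)} .
\]
\end{lemma}

\begin{proof}
Let $\pi_g$ maximize $g^\top M^{1/2}\varphi(\pi)$ over $\Gamma$, with ties broken in a fixed order. Define the known quantities
\[
 G=\E\{g\,\varphi(\pi_g)^\top\},
 \qquad
 z(u)=\frac{\E\{g\,\chi_{\pi_g}(u)\}}{\E\{\chi_{\pi_g}(u)\}} .
\]
Then $\tr(GM^{1/2})=W(M)$ and $|z|\le\sqrt d$. For unit vectors $a,a'$, Cauchy--Schwarz gives $a^\top Ga'\le\sqrt d$, so $\|G\|_{\rm op}\le\sqrt d$. When $U$ is generated by following $\pi_g$, we have $z(U)=\E(g\mid U)$. Put $\Omega=\E\{z(U)z(U)^\top\}$.

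\emph{Variance of the instrument.}
By \eqref{eq:density}, the law of $(g,U)$ has density at most $K$ with respect to the law under which $U\sim\Pu$ is independent of $g$. Jensen's inequality and \eqref{eq:subgaussian} give
\begin{equation}
\label{eq:levelone}
 \tfrac12\tr\Omega
 =\E\big\{g^\top z(U)-\tfrac12|z(U)|^2\big\}
 \le\log\E\exp\big\{g^\top z(U)-\tfrac12|z(U)|^2\big\}
 \le\log K .
\end{equation}

\emph{Estimation of $\Omega$.}
Follow $\pi_g$ for $n_0$ rounds, with a fresh $g$ on each round, and set
\[
 \widehat\Omega=\frac2{n_0}\sum_{t=1}^{n_0}\{z(U_t)z(U_t)^\top+I/d\},
 \qquad
 \Omega_+=\Omega+I/d .
\]
The matrices $\Omega_+^{-1/2}\{z(U_t)z(U_t)^\top+I/d\}\Omega_+^{-1/2}$ have mean $I$ and norm at most $d^2+1\le2d^2$. By (T2), $\Omega_+\preceq\widehat\Omega\preceq4\Omega_+$ with the stated probability. On this event, \eqref{eq:levelone} yields $\tr\widehat\Omega\le8\log(eK)$.

\emph{The design.}
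Let $D'$ be the law of $(\pi_g,c)$ with $c=G^\top\widehat\Omega^{-1}g$. Then $\Sigma_{D'}=G^\top\widehat\Omega^{-1}G$ is symmetric, and $w_{D'}=G^\top\widehat\Omega^{-1}z$. Since $\Omega\preceq\widehat\Omega$ and $\widehat\Omega^{-1}\preceq dI$,
\[
 \E(w_{D'}w_{D'}^\top)=G^\top\widehat\Omega^{-1}\Omega\widehat\Omega^{-1}G\preceq\Sigma_{D'}\preceq d^2I,
 \qquad
 \E(cc^\top)=G^\top\widehat\Omega^{-2}G\preceq d\,\Sigma_{D'} .
\]
Also $|c|\le\sqrt d\cdot d\cdot\sqrt d$, so $D'$ is admissible. Finally, Cauchy--Schwarz for the trace gives
\[
 W(M)^2=\big\{\tr\big(\widehat\Omega^{1/2}\,\widehat\Omega^{-1/2}GM^{1/2}\big)\big\}^2
 \le\tr(\widehat\Omega)\,\tr(M\Sigma_{D'}).\qedhere
\]
\end{proof}

\subsection{A Design of Small Width}

\begin{lemma}[Width of the mixed design]
\label{lem:width}
There is a procedure that uses at most $d^3\operatorname{polylog}(d,1/\delta)$ rounds and no primary outcomes. With probability at least $1-\delta/3$, it returns an admissible design $D$ with $\Sigma_D\succeq I/2$ and $W(\Sigma_D^{-1})^2\le96d\ell_d$.
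\end{lemma}

\begin{proof}
Put $k_d=\lceil2d\log_2d\rceil+1$, $n_0=\lceil16d^2\log(6dk_d/\delta)\rceil$, and $\alpha=1/(2d)$. Start from $D_0$, and write $\Sigma_k=\Sigma_{D_k}$. If $W(\Sigma_k^{-1})^2\le48d\ell_d$, stop. Otherwise apply Lemma~\ref{lem:instrument} with $M=\Sigma_k^{-1}$ and set $D_{k+1}=(1-\alpha)D_k+\alpha D'$. Declare failure after $k_d$ updates. With probability at least $1-\delta/3$, every application of the lemma succeeds. We work on this event, on which every $D_k$ is admissible.

If $\ell_d=d$, the procedure stops at once because $W(I)\le d$. Otherwise $\ell_d=\log(eK)$, and each update has $\tr(\Sigma_k^{-1}\Sigma_{D'})\ge6d$. Since $\det(I+P)\ge1+\tr P$ for $P\succeq0$,
\[
 \frac{\det\Sigma_{k+1}}{\det\Sigma_k}
 \ge(1-\alpha)^d\big\{1+\alpha\tr(\Sigma_k^{-1}\Sigma_{D'})\big\}
 \ge\tfrac12(1+3)=2 .
\]
Now $\det\Sigma_0=1$, and admissibility gives $\det\Sigma_k\le d^{2d}$. The procedure therefore stops at some $k<k_d$.

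Return the equal mixture $D$ of $D_0$ and $D_k$. Then $\Sigma_D\succeq I/2$ and $\Sigma_D^{-1}\preceq2\Sigma_k^{-1}$. Monotonicity of $W$ gives the width bound.
\end{proof}

\subsection{Proof of the Policy-Evaluation Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Run the procedure of Lemma~\ref{lem:width}, returning $\widehat V=0$ if it declares failure. Condition on the event in that lemma. Multiply both $\varphi$ and $c$ by $\Sigma_D^{-1/2}$, and write $w=w_D$. In these coordinates,
\begin{gather*}
 \E(c\varphi^\top)=I,\qquad\E(ww^\top)\preceq I,\qquad\E(cc^\top)\preceq dI,\\
 |\varphi|\le\sqrt{2d},\qquad|w|\le\sqrt2\,d^2,\qquad W(I)^2\le96d\ell_d .
\end{gather*}

\emph{Acquisition rule.}
For a large universal constant $C_1$, set
\[
 b=C_1\left[\frac{d\{\ell_d+\log(3/\delta)\}}{\epsilon^2}+\frac{d\sqrt{\ell_d\log d}}{\epsilon}\right],
 \qquad n=\lceil2bd^{3/2}\rceil .
\]
Run $D$ for $n$ rounds, and acquire $Y_t$ independently with probability
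\[
 \rho(U_t)=\frac b{2n}\left\{1+\frac{|w(U_t)|}{\sqrt d}\right\}
 \le\frac{1+\sqrt2\,d^{3/2}}{4d^{3/2}}\le1 .
\]
Return $\widehat V(\pi)=\varphi(\pi)^\top\widehat\theta$, where
\[
 \widehat\theta=\sum_{t=1}^n\xi_t,\qquad\xi_t=\frac{Q_tY_t}{n\rho(U_t)}\,w(U_t).
\]
Since $\E|w|\le\sqrt d$, the number of acquisitions is binomial with mean at most $b$. It exceeds $2b$ with probability at most $e^{-b/3}\le\delta/3$. The procedure refuses any acquisition beyond $2b$, which gives the pathwise bound. The number of rounds is as claimed. It remains to analyze the estimator without this cap.

\emph{Bias.}
Write $V(\pi)=\theta^\top\varphi(\pi)+h(\pi)$ with $|h|\le\kappa$. Equation~\eqref{eq:moment} gives $\E\widehat\theta=\theta+\E_D\{c\,h(\pi)\}$. For every $\pi'\in\Gamma$, Cauchy--Schwarz yields
\[
 |\varphi(\pi')^\top\E\widehat\theta-V(\pi')|
 \le\kappa+\kappa\{\varphi(\pi')^\top\E(cc^\top)\varphi(\pi')\}^{1/2}
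 \le(1+\sqrt2\,d)\kappa\le3d\kappa .
\]

\emph{Expected deviation.}
Let $Z=\max_\pi|\varphi(\pi)^\top(\widehat\theta-\E\widehat\theta)|$ and $M=\sum_t\xi_t\xi_t^\top$. The choice of $\rho$ gives $|\xi_t|\le2\sqrt d/b$ and $\E M\preceq(2/b)I$. By (T2),
\[
 \E\|M\|_{\rm op}\le4/b+4d(\log d)/b^2 .
\]
Symmetrization with independent standard normal multipliers $\gamma_t$ gives
$\E Z\le3\,\E\max_\pi|\varphi(\pi)^\top\sum_t\gamma_t\xi_t|$.
Given the $\xi_t$, the sum is Gaussian with covariance $M\preceq\|M\|_{\rm op}I$.

For any finite family of numbers and any fixed index $\pi_0$, we have $\max_\pi|x_\pi|\le\max_\pi x_\pi-\min_\pi x_\pi+|x_{\pi_0}|$. A standard Gaussian vector $\gamma$ therefore satisfies $\E\max_\pi|\varphi(\pi)^\top\gamma|\le2W(I)+\sqrt{2d}\le C\sqrt{d\ell_d}$. Combining these bounds,
\[
 \E Z\le C\sqrt{d\ell_d}\,(\E\|M\|_{\rm op})^{1/2}
 \le C\sqrt{d\ell_d/b}+Cd\sqrt{\ell_d\log d}/b .
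\]

\emph{Concentration.}
Apply (T3) to the functions $\varphi(\pi)^\top(\xi-\E\xi)$, with $v=4d/b$, $R=6d/b$, and $u=\log(3/\delta)$. For large $C_1$ it gives $Z\le\epsilon$ with probability at least $1-\delta/3$. Adding the bias and the three failure probabilities proves the theorem.
\end{proof}

\section{\ISE\ Regret Analysis}

We first prove the linear representation of policy values and the survey guarantee. We then combine them with Theorem~\ref{thm:design}.

\subsection{Validity and linear policy values}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
Write $-L\|y\|=\min_{\|\beta\|_*\le L}(-\beta^\top y)$ in \eqref{eq:gap}. The resulting objective is affine in $\beta$ and in $(\mu,\mu')$, and both range over compact convex sets. By the minimax theorem,
\[
 \zeta_L=\min_{\|\beta\|_*\le L}\ \max_{\pi,\pi'\in\Pi}
 \big[\{V(\pi)-\beta^\top\phi(\pi)\}-\{V(\pi')-\beta^\top\phi(\pi')\}\big].
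\]
Take a minimizing $\beta$, and let $\beta_0$ be the midpoint of the range of $V-\beta^\top\phi$ on $\Pi$.

If $\zeta_L=0$, the stated implication is immediate. Conversely, every signed measure on $\Pi$ with total mass zero is a multiple of some $\mu-\mu'$. On this vector space, the implication says that the linear map $V$ vanishes on the kernel of $\phi$. Hence $V=\beta^\top\phi$ there for some $\beta$, and $\zeta_L=0$ for $L\ge\|\beta\|_*$.
\end{proof}

\subsection{Surveys}
\label{app:survey}

\begin{lemma}[Survey guarantee]
\label{lem:survey}
Let $O=S$ and $k=m$, or let $O=Y$ and $k=1$. For $\eta,\delta'\in(0,1)$, put $u=\log(2\cdot5^k|\Gamma|/\delta')$. There is a routine $\Survey(O,\Gamma,\eta)$ that lasts $n=\lceil144Ku/\eta^2\rceil$ rounds and, on each round, follows a policy in $\Gamma$ with probability at least $1-\eta$. Its estimates always have norm at most $1+\eta$. With probability at least $1-\delta'$, they are within $\eta$ of $\E_\pi O$ for all $\pi\in\Gamma$.
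\end{lemma}

\begin{proof}
Set $\alpha=\eta/6$ and $\lambda=\alpha/(2K)$. On round $t$, act uniformly with probability $\alpha$, and otherwise follow a policy drawn from $\mu_t$. Here
\[
 \mu_t(\pi)\propto\exp\Big\{\lambda^2\sum_{s<t}\omega_s(\pi)^2\Big\},
 \qquad
 \omega_t(\pi)=\frac{\chi_\pi(U_t)}{p_t(U_t)},
\]
with $\bar p_t=\sum_{\pi\in\Gamma}\mu_t(\pi)\chi_\pi$ and $p_t=(1-\alpha)\bar p_t+\alpha/K$. The estimate for $\pi$ is $n^{-1}\sum_t\omega_t(\pi)O_t$, replaced by zero if its norm exceeds $1+\eta$.

Write $\E_t$ for expectation given the past. By \eqref{eq:density}, round $t$ has density $Kp_t$ with respect to $\Pu$. Hence
\[
 \E_t\{\omega_t(\pi)O_t\}=\E_\pi O,\qquad
 \lambda\omega_t(\pi)\le\tfrac12,\qquad
 \E_t\sum_\pi\mu_t(\pi)\omega_t(\pi)^2=K\,\E_{\Pu}(\bar p_t/p_t)\le2K .
\]

\emph{Second moments.}
Since $e^y\le1+2y$ on $[0,1/4]$, each round multiplies the normalizing sum of $\mu_t$ by at most $1+4\lambda^2K$ in conditional expectation. By Markov's inequality, with probability at least $1-\delta'/2$,
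\[
 \lambda^2\sum_t\omega_t(\pi)^2\le u+4\lambda^2Kn\qquad\text{for all }\pi\in\Gamma .
\]

\emph{Deviations.}
Take a $1/2$-net of the dual unit ball with at most $5^k$ points. For a net point $v$, put $x_t=\omega_t(\pi)v^\top O_t$. The inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$ gives $\E_t\exp\{\lambda(x_t-\E_tx_t)-\lambda^2x_t^2\}\le1$. Markov's inequality and a union bound show that, with probability at least $1-\delta'/2$,
\[
 \lambda\sum_t(x_t-\E_tx_t)\le u+\lambda^2\sum_t\omega_t(\pi)^2
 \qquad\text{for all }\pi\text{ and }v .
\]
On both events, the error of the average in direction $v$ is at most $4\lambda K+2u/(\lambda n)\le3\alpha$. Its norm is then at most $6\alpha=\eta$, and no estimate is replaced.
\end{proof}

\subsection{Proof of the \ISE\ regret guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $d=m+1$, so that $d\le2m$ and $\ell_d\le3\ell$.

\emph{Hard budget.}
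Put $\eta=\epsilon_j/L\le1/2$. The $\widetilde\phi$-values of $\Gamma_j$ are $\eta$-separated points in a ball of radius $1+\eta$. Comparing volumes gives
\[
 |\Gamma_j|\le(3+2/\eta)^m\le(4L/\epsilon_j)^m\le(4LT)^m
\]
on every path. By Lemma~\ref{lem:survey}, a phase in mode $i\in\{1,2\}$ acquires at most $C\Lambda_i4^j$ outcomes. These phases together acquire at most $CB/C_0$.

If mode 3 is used, then $B\ge m\log(2m)$. By Theorem~\ref{thm:design}, its phases acquire at most
\begin{align*}
 &C\sum_{j\le J_3}\Big[4^jm\{\ell+\log(2/\delta)+J_3-j\}+2^jm\sqrt{\ell\log(2m)}\Big]\\
 &\qquad\le C\Lambda_34^{J_3}+C\sqrt{m\log(2m)}\sqrt{\Lambda_34^{J_3}}
 \le CB/\sqrt{C_0}.
\end{align*}
For large $C_0$, the total over all modes is at most $B$.

\emph{Accuracy of each mode.}
At most $T$ surveys are started, and the failure probabilities given to \Instr\ sum to at most $\delta/2$. Each guarantee applies conditionally on the past. With probability at least $1-\delta$, all completed calls therefore succeed. We work on this event.

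If $\pi'$ represents $\pi$, then $\|\phi(\pi)-\phi(\pi')\|\le3\epsilon_j/L$, so $|V(\pi)-V(\pi')|\le3\epsilon_j+\zdet_L$. In mode 3, Lemma~\ref{lem:duality} shows that the features $(1,\widehat\phi)$ have $\kappa\le\zeta_L/2+\epsilon_j/(3d)$. Theorem~\ref{thm:design} then bounds the error on $\Gamma_j$ by $2\epsilon_j+3d\zeta_L/2$. Consequently, a phase in mode $i$ satisfies
\begin{equation}
\label{eq:accuracy}
 \max_{\pi\in\Pi_j}|\widehat V(\pi)-V(\pi)|\le5\epsilon_j+e_i,
 \qquad e_1=0,\quad e_2=\zdet_L,\quad e_3=2d\zeta_L .
\end{equation}
By Lemma~\ref{lem:survey} and Theorem~\ref{thm:design}, such a phase lasts at most $n_i4^j$ rounds, where we may take $n_1\le n_2\le n_3$ with
\[
 n_1=C\Lambda_1,\qquad
 n_2=\widetilde O\{L^2K(\log N+m)\},\qquad
 n_3=\widetilde O\{L^2K(\log N+m^3)\}.
\]
The term $m^3$ comes from the second surrogate survey, for which $\log|\Gamma_j|=\widetilde O(m)$.

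\emph{Quality of the active policies.}
Fix $i\in\{1,2,3\}$. Every phase $j\le J_i$ uses a mode no larger than $i$, and $e_1\le e_2\le e_3$. Thus \eqref{eq:accuracy} holds with $e_i$ in all these phases.

Let $v_j=\max_{\pi\in\Pi_j}V(\pi)$. Every survivor of phase $j$ has value at least $v_j-20\epsilon_j-2e_i$. If a policy attaining $v_j$ is removed, the empirical leader exceeds its estimate by more than $10\epsilon_j$, so the leader has value at least $v_j-2e_i$. In either case $v_{j+1}\ge v_j-2e_i$. It follows that
\[
 V^\star-V(\pi)\le40\epsilon_j+2J_ie_i
 \qquad\text{for }\pi\in\Pi_j,\quad1\le j\le J_i+1 .
\]

\emph{Regret accumulation.}
A round of phase $j\le J_i$ follows an active policy except with probability at most $\epsilon_j$. Its regret is at most $41\epsilon_j+2J_ie_i$. The active sets are nested, so every later round has regret at most $21\cdot2^{-J_i}+2J_ie_i$. Splitting the sum at $4^j=T/n_i$ gives $\sum_j2^{-j}\min\{T,n_i4^j\}\le4\sqrt{n_iT}$. The definition of $J_i$ gives $2^{-J_i}\le2\sqrt{C_0\Lambda_i/B}$, where for $i=3$ we use $B\ge m\log(2m)$. Since $J_i\le\log_4T$,
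\[
 R_T\le164\sqrt{n_iT}+42T\sqrt{C_0\Lambda_i/B}+2e_iT\log_4T .
\]
Taking $i=1,2,3$, and using $B\le T$ for $i=1$, gives \eqref{eq:b1}--\eqref{eq:b3}.
\end{proof}

\section{Proof of the Primary-Outcome Lower Bounds}
\label{app:lower}

We use two families. The first is a product of hypercubes. The second is the planted-action family of \citet{lee2026}, with independent contexts and three choices of surrogate. In both, contexts are uniform on $[q]$ for an integer $q$ chosen below, and the policy class contains a policy that is optimal in every context.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
When $2kq\le m$, label distinct coordinate vectors of $\R^m$ as $\mathbf e_{x,i,s}$, for $x\in[q]$, $i\in[k]$, and $s\in\{-1,1\}$. For $a\in\{-1,1\}^k$, put $\psi(x,a)=k^{-1}\sum_i\mathbf e_{x,i,a_i}$. Let $n_x$ be the number of primary outcomes observed at context $x$.

\emph{Hypercube family: case (a).}
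Take $k=\min\{\lfloor\log_2K\rfloor,\lfloor m/2\rfloor\}\ge\ell/3$ and $q=\lfloor m/(2k)\rfloor\ge m/(4k)$. Identify the actions with $\{-1,1\}^k$, letting any extra actions duplicate one of these. The class of all maps $[q]\to\{-1,1\}^k$ has $2^{kq}\le N$ members. For $\sigma\in\{-1,1\}^{q\times k}$ and $\Delta\le1/4$, let
\[
 Y\mid(X=x,A=a)\sim\Bern\Big(\frac12+\frac\Delta k\sum_{i=1}^k\sigma_{x,i}a_i\Big).
\]
This mean equals $1/2+\beta^\top\psi(x,a)$, where $\beta_{x,i,s}=\Delta\sigma_{x,i}s$ and $\|\beta\|_\infty\le1$.

For the criterion version, set $S=\psi(X,A)$. For the categorical version, set $S=\mathbf e_{X,I,A_I}$, with $I$ uniform on $[k]$ and independent of everything else. In both versions $\zeta_1=0$, and $S$ carries no information about $\sigma$.

Let $\sigma'$ differ from $\sigma$ only at $(x,i)$. The two outcome means at $x$ lie in $[1/4,3/4]$ and differ by $2\Delta/k$. By the chain rule, the Kullback--Leibler divergence between the two laws of the history is at most $22(\Delta/k)^2\E_\sigma n_x$. Since $X_t$ is independent of the earlier history, Pinsker's inequality gives
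\[
 \Pr\nolimits_\sigma(A_{t,i}\ne\sigma_{x,i}\mid X_t=x)
 +\Pr\nolimits_{\sigma'}(A_{t,i}\ne\sigma'_{x,i}\mid X_t=x)
 \ge1-(\Delta/k)\sqrt{11\,\E_\sigma n_x}.
\]
Each wrong coordinate costs $2\Delta/k$. Sum over $i$, average over uniform $\sigma$ and $x$, and use $\sum_x\E_\sigma n_x\le B$ with Jensen's inequality. The average expected regret per round is at least $\Delta\{1-(\Delta/k)\sqrt{11B/q}\}$.

Choose $\Delta=\min\{1/4,(k/7)\sqrt{q/B}\}$. Then some $\sigma$ has $\E_\sigma R_T\ge\Delta T/2$. Because $0\le R_T\le2\Delta T$, it follows that $\Pr_\sigma(R_T\ge\Delta T/4)\ge1/8$. The bound $k^2q\ge m\ell/12$ proves case (a).

\emph{Planted-action family.}
Let the class consist of all maps $[q]\to[K]$. For $\vartheta\in\{0,\ldots,K\}^q$ and $\Delta\le1/4$, let $Y\sim\Bern(1/2+\Delta\one\{A=\vartheta_X\})$. Suppose that the learner's only information about $\vartheta$ comes from observed outcomes, and that it observes at most $n$ of them in expectation.

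Draw the $\vartheta_x$ independently, equal to zero with probability $1/2$ and otherwise uniform on $[K]$. Fix $x$ and the other coordinates, and write $\Pr_a$ and $\E_a$ for the law with $\vartheta_x=a$. The divergence from $\Pr_0$ to $\Pr_a$ is at most $4\Delta^2\E_0n_{x,a}$, where $n_{x,a}$ counts outcomes observed at $(x,a)$. Pinsker's and Jensen's inequalities give
\[
 \frac1K\sum_{a=1}^K\Pr\nolimits_a(A_t=a\mid X_t=x)\le\frac1K+\Delta\sqrt{2\E_0n_x/K}.
\]
Since $\vartheta_x=0$ has probability $1/2$, the average of $\E_0n_x$ over $x$ and the other coordinates is at most $2n/q$. The average expected regret per round is therefore at least $(\Delta/2)\{1/2-2\Delta\sqrt{n/(Kq)}\}$. This is at least $\Delta/8$ whenever
\[
 \Delta\le\Delta_0:=\tfrac18\min\{1,\sqrt{Kq/n}\}.
\]
As $0\le R_T\le\Delta T$, some $\vartheta$ then has $\Pr_\vartheta(R_T\ge\Delta T/16)\ge1/16$.

\emph{Case (b).}
Let $k=\lceil8\log K\rceil\le10\log K$. A Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{-1,1\}^k$. Greedy selection therefore gives $K$ words at pairwise distance at least $k/4$, which we use to label the actions. Take $q=\lfloor m/(2k)\rfloor\ge m/(40\log K)$, so that $K^q\le N$. Set $S=\psi(X,A)$, $n=B$, and $\Delta=\Delta_0$. If two policies disagree with probability $p$, their mean surrogates are at least $p/2$ apart, and their values differ by at most $\Delta p$. Hence $\zdet_1=0$.

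\emph{Cases (c) and (d).}
Take $q=\lfloor\log N/\log K\rfloor$. For (c), set $S=(Y,0,\ldots,0)$, $n=T$, and $\Delta=\Delta_0$. Then $\zeta_1=0$. For (d), set $S=0$, $n=B$, and $\Delta=\min\{\zeta,\Delta_0\}$. Then $\zeta_1\le\Delta\le\zeta$.
\end{proof}

\paragraph{Arbitrary context order.}
Let $T$ be even and $B\le T/2$. Use the lower-bound family of \citet{lee2026} with $S=0$ on the first $T/2$ rounds. Then present a disjoint copy of the same contexts, on which every policy acts as before. On the copy let $Y=1/2$, and let the scalar $S$ equal the mean outcome of the corresponding original context and action. Averaged over the whole sequence, $V(\pi)=\phi(\pi)+1/4$, so the surrogate is exactly valid with $m=1$. The first half nevertheless incurs the assumption-free regret, and none of it can be recovered in the second half.

\section{A Multi-Stage Analogue}

Suppose each round is an independent participant who receives $H$ successive actions, each chosen from $K$ options. The record is $U=(X^1,A^1,\ldots,X^H,A^H)$, and it is followed by $(S,Y)$. The dynamics are unknown and need not be Markov. A policy is a deterministic treatment regime that may use the whole preceding record. Values, regret, and validity gaps are defined as in Section~\ref{sec:problem}.

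\begin{proposition}[Dynamic treatment regimes]
Theorems~\ref{thm:design}, \ref{thm:main}, and \ref{thm:lower} hold for $H$-stage regimes with $K$ replaced by $K^H$. In particular, at fixed confidence the optimal budget term under Prentice's definition is of order $T\sqrt{m\min\{m,H\log K\}/B}$.
\end{proposition}

\begin{proof}
Let $\chi_\pi(U)$ indicate that $\pi$ prescribes every action in $U$, and let $\Pu$ use uniform actions at all stages. The transition factors cancel in the likelihood ratio, so $dP_\pi/d\Pu=K^H\chi_\pi(U)$. The upper-bound proofs use the structure of a round only through \eqref{eq:density}. For the lower bounds, a one-stage problem with $K^H$ actions is an $H$-stage problem in which $X^2,\ldots,X^H$ are constant.
\end{proof}

The factor $K^H$ remains in the exploration term, which is paid with surrogate observations. The number of primary outcomes grows only linearly in $H$, whereas without validity it must grow exponentially.

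\section{Extended Related Work}
\label{app:related}

\paragraph{Surrogate validity.}
Our condition is one direction of the definition of \citet{prentice1989}, stated for means and applied to all randomized policies in the class. Lemma~\ref{lem:duality} identifies it with the linear trial-level relation studied in meta-analysis \citep{buyse2000}. Surrogate-index methods use the conditional-independence criterion for estimation and targeting \citep{athey2025,yang2020}. \citet{bibaut2023,bibaut2024} allow confounding by treating past experiments as instruments. We use the same identification idea, but we choose the experiments and bound the uniform error over a policy class. A recent preprint \citep{semisup2027} studies nonparametric binary-treatment learning with a surrogate threshold calibrated on a few covariates, and shows that agreement in sign alone is insufficient.

\paragraph{Costly rewards and mediators.}
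When a known function class contains the conditional reward, the number of reward queries can be separated from the complexity of exploration \citep{wang2023}. Policy-level validity supplies no such class. With all rewards observed, \citet{bilodeau2022} show that a learner cannot be optimal both in the presence of a valid mediator and in the worst case. Theorem~\ref{thm:main} is consistent with that result, because it improves the budget term and keeps the usual exploration term.

\paragraph{Experimental design.}
Gaussian-width designs for linear bandits are due to \citet{katz2020} and \citet{wagenmaker2021}. Their worst-case cost is $d\min(d,\log N)/\epsilon^2$ when each policy is treated as a separate arm. \citet{zhao2024} extend design-based elimination to confounded linear models. \citet{ruan2021} and \citet{zanette2021} design experiments across contexts when $\E(Y\mid X,A)$ is linear in known features. Theorem~\ref{thm:design} obtains a cost logarithmic in $K$ from linearity of policy values alone.

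\paragraph{Proof ingredients.}
The surveys follow the coverage idea of policy elimination \citep{dudik2011}, and the treatment of misspecification in elimination follows \citet{lattimore2020}. The matrix $G$ is a spherical version of the Hessian formula for Gaussian smoothing \citep{abernethy2014}. Equation~\eqref{eq:levelone} is a standard information bound on conditional means \citep{russo2016bias}, and the trace inequality in Lemma~\ref{lem:instrument} resembles the information-ratio argument of \citet{russo2016ts}. The weight $G^\top\widehat\Omega^{-1}$ is that of the generalized method of moments \citep{hansen1982}, and the determinant iteration goes back to \citet{wynn1970}. To our knowledge, their combination into instruments whose width is controlled by $\log K$ is new.

\end{document}
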